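\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bB}{\mathbb B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\sk}{\mathsf k}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\bx}{\mathbf x}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\KL}[2]{\mathrm{KL}(#1\|#2)}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Long-time limit of noisy SVGD:\\ exact asymptotics and uniformity in the noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

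\begin{abstract}
Noisy Stein Variational Gradient Descent (SVGD) adds a Langevin step of strength $\lambda$ to every SVGD iteration. Priser, Bianchi and Salim proved that its long-time limit set approaches the target $\pi$ as the number $n$ of particles grows. Banerjee and Kim obtained rates for the continuous-time dynamics. We find the exact asymptotics. The limit set is a single point. The limiting law of the particles has a density with respect to $\pi^{\otimes n}$ that is bounded in every $L^q$, $q<\infty$, uniformly in $n$, and the two laws are mutually contiguous. The averaged iterates have bias $O(1/n)$, which is optimal. The last iterate satisfies a central limit theorem whose variance, for the usual kernels, is strictly below that of independent sampling. Finally, for dissipative targets and for Gaussian, inverse multiquadric and Mat\'ern kernels, we prove convergence to $\pi$ in Wasserstein-2 distance uniformly over all $\lambda>0$, with a rate.
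\end{abstract}

\section{Introduction}

Many problems in statistics and machine learning require samples from a distribution $\pi\propto\exp(-F)$ on $\bR^d$ of which only the potential $F$ is available. Stein Variational Gradient Descent (SVGD)~\cite{LW} moves $n$ interacting particles so that their empirical measure $\mu_k^n$ after $k$ iterations approximates $\pi$. Noisy SVGD~\cite{PBS}, like the earlier schemes~\cite{GI,SPOS}, adds to each iteration a Langevin step with weight $\lambda>0$.

In practice $n$ is fixed and $k$ is large. The objects of interest are therefore the set $\mathscr L^n$ of limit points in distribution of $\mu_k^n$ as $k\to\infty$, and the analogous set $\bar{\mathscr L}^n$ for the time averages of $\mu_k^n$.

\subsection{Related works}

Priser, Bianchi and Salim~\cite[Th.~1--3]{PBS} proved that, for fixed $\lambda>0$, these sets are nonempty and $\bar{\mathscr L}^n$ approaches $\pi$ as $n\to\infty$. They proved the same for $\mathscr L^n$ under a logarithmic Sobolev inequality (LSI). They asked how fast this convergence is, and how it depends on $\lambda$.

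For deterministic SVGD, Banerjee, Balasubramanian and Ghosal~\cite{BBG} found that the entropy of the joint law of the particles relative to $\pi^{\otimes n}$ dissipates the kernel Stein discrepancy of the empirical measure. This gives time-averaged rates in that discrepancy; see also~\cite{LGLN}. The Wasserstein-2 rates of~\cite{BBG,BBK} use a kernel with an unbounded bilinear part.

The closest work to ours is that of Banerjee and Kim~\cite{BK}, who extend this entropy computation to continuous-time noisy SVGD. Under an LSI, with a $C^3$ or $C^4$ kernel satisfying a bound on the diagonal, their identity bounds the joint relative entropy by $O(1/\lambda)$ at large times. They deduce that the empirical measure converges at least at the i.i.d.\ rate in $W_2$, and that the law of one particle is within $O(n^{-1/2})$ of $\pi$ in $W_2$ and in total variation. They also prove uniform-in-time propagation of chaos. This leaves the following question.

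\emph{How does the limit of noisy SVGD differ from an i.i.d.\ sample of $\pi$, and how much noise is needed for it to approach $\pi$?}

The entropy bound does not settle either part.
\begin{itemize}
\item Bounded relative entropy does not identify the fluctuations, and by itself gives only a bias of order $n^{-1/2}$. The sharp time-uniform marginal rates of~\cite{LL} rely on convexity or weak interaction, which we do not assume.
\item The entropy per particle is bounded by $O(1/(n\lambda))$, which is useless when $n\lambda$ stays bounded. The Stein discrepancy is still small in that regime. But for bounded kernels it does not control second moments~\cite{KBGM}, and for the Gaussian kernel with $d\ge3$ it does not even imply tightness~\cite{GM}.
\end{itemize}

\subsection{Contributions}

Our first four results use only the step-size and stability assumptions of~\cite{PBS}. We do not need their H\"older, LSI or initial moment assumptions.
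\begin{itemize}
\item The particles converge in law to a distribution $P^n$, so that $\mathscr L^n$ is a single point. The set $\bar{\mathscr L}^n$ is a single deterministic measure $\rho^n$ (Th.~\ref{th:limit}).
\item We bound all $L^q$ norms of $dP^n/d\pi^{\otimes n}$, $0<q<\infty$, from above and below, uniformly in $n$ (Th.~\ref{th:Lq}). Hence a statistic of the particles converges in probability at a given rate if and only if it does so for i.i.d.\ samples (Cor.~\ref{cor:contig}).
\item We prove $W_2(\rho^n,\pi)=O(1/n)$. This improves the order $n^{-1/2}$ of~\cite{BK} and is optimal (Th.~\ref{th:bias}).
\item We prove a central limit theorem for every integrand in $L^2(\pi)$. For the usual kernels its variance is strictly smaller than the Monte Carlo variance, and it vanishes as $\lambda\to0$ (Th.~\ref{th:clt}).
\item For dissipative targets and the usual kernels, $\mathscr L^n$ approaches $\pi$ in $W_2$ \emph{uniformly over $\lambda\in(0,\infty)$} (Th.~\ref{th:unif}). In fixed dimension, any positive amount of noise is thus enough, however fast it decays with $n$.
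\item In the Gaussian experiment of~\cite{PBS}, variance collapse is avoided uniformly in the dimension if and only if $n\lambda\to\infty$ (Prop.~\ref{prop:collapse}).
\end{itemize}

\subsection{Paper structure}

Sections~\ref{sec:back} and~\ref{sec:algo} set up the notation and the algorithm. Section~\ref{sec:results} states the theorems and Section~\ref{sec:overview} explains how they are proved. Section~\ref{sec:collapse} treats variance collapse and Section~\ref{sec:ccl} lists what remains open. Complete proofs are in the Appendix.

\section{Background}\label{sec:back}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\ps x=(1+|x|^2)^{1/2}$, and $\bB_r$ for the closed centered ball of radius $r$. For $\bx=(x_1,\dots,x_n)\in(\bR^d)^n$ let $\mu_\bx=\frac1n\sum_i\delta_{x_i}$. We set $\Pi^n=\pi^{\otimes n}$.

Let $K$ be a positive semidefinite kernel on $\bR^d$ with reproducing kernel Hilbert space $\cH_0$, and let $\cH=\cH_0^d$. For a finite signed measure $\nu$ with a first moment, define
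\[
\Phi_y=\nabla_2K(\cdot,y)-K(\cdot,y)\nabla F(y)\in\cH,\qquad v_\nu=\int\Phi_y\,\nu(dy),\qquad S(\nu)=\|v_\nu\|_\cH^2 .
\]
The field $v_\nu$ is the SVGD velocity, and $S$ is the squared kernel Stein discrepancy, also called Stein Fisher information.

If $K(x,y)=\sk(x-y)$, write $\sk(z)=\int e^{i\xi\cdot z}\varsigma(d\xi)$ and $m_\nu=\nabla\nu+\nu\nabla F$ in the sense of distributions. Then
\begin{equation}\label{eq:fourier}
v_\nu=-\sk*m_\nu,\qquad S(\nu)=\int|\hat m_\nu|^2d\varsigma,\qquad \hat m_\nu(\xi)=\int e^{-i\xi\cdot y}(i\xi+\nabla F(y))\,\nu(dy).
\end{equation}
In this case, $\psi(\Lambda)$ denotes the largest number such that $\varsigma(d\xi)\ge\psi(\Lambda)\,d\xi$ on $\bB_\Lambda$.

\subsection{Optimal transport}

We denote by $W_2$ the Wasserstein-2 distance. The map $\bx\mapsto\mu_\bx$ is $n^{-1/2}$-Lipschitz for $W_2$. The error of independent sampling is
\[
w_n=\Big(\int W_2^2(\mu_\bx,\pi)\,\Pi^n(d\bx)\Big)^{1/2}.
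\]
For our targets, it tends to zero polynomially in $n$~\cite{FG}.

\subsection{Functional inequalities}

Let $\mathcal I(\mu\|\pi)=\int|\nabla\log\frac{d\mu}{d\pi}|^2d\mu$. The LSI with constant $\alpha>0$ states that $\KL\mu\pi\le\frac1{2\alpha}\mathcal I(\mu\|\pi)$ for all $\mu$. We use the following standard consequences~\cite{BGL,OV}. The measure $\Pi^n$ satisfies the LSI with the same constant. It also satisfies:
\begin{itemize}
\item the Poincar\'e inequality $\alpha\operatorname{Var}_{\Pi^n}f\le\int|\nabla f|^2d\Pi^n$;
\item Talagrand's inequality $W_2^2(P,\Pi^n)\le\frac2\alpha\KL P{\Pi^n}$;
\item the bound $\Pi^n(f\ge\int f\,d\Pi^n+t)\le e^{-\alpha t^2/2}$ for $1$-Lipschitz $f$ and $t\ge0$.
\end{itemize}

\section{Noisy Stein Variational Gradient Descent}\label{sec:algo}

Starting from any random $X_0=(X_0^1,\dots,X_0^n)$, noisy SVGD iterates
\[
X_{k+1}^i=X_k^i+\gamma_{k+1}\big(v_{\mu_k^n}(X_k^i)-\lambda\nabla F(X_k^i)\big)+\sqrt{2\lambda\gamma_{k+1}}\,\xi_{k+1}^i,\qquad \mu_k^n=\mu_{X_k}.
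\]
With $\tau_k=\sum_{j=1}^k\gamma_j$, the averaged empirical measure is $\bar\mu_k^n=\tau_k^{-1}\sum_{j=1}^k\gamma_j\mu_j^n$. Throughout, $\lambda>0$.

\begin{assumption}\label{hyp:algo}
The steps are deterministic and positive, $\gamma_k\to0$ and $\tau_k\to\infty$. The $\xi_k^i$ are i.i.d.\ standard Gaussian vectors, independent of $X_0$.
\end{assumption}

\begin{assumption}\label{hyp:stab}
$F$ is $C^2$, $K$ is $C^1$, and there are $c,C,L>0$ such that for all $x$:
\begin{enumerate}[i)]
\item $\|\nabla^2F(x)\|_{op}\le L$;
\item $F(x)\ge c|x|^2-C$ and $|\nabla F(x)|^2\ge cF(x)-C$;
\item $\|K(\cdot,x)\|_{\cH_0}+\|\nabla_2K(\cdot,x)\|_\cH\le C$.
\end{enumerate}
\end{assumption}

This is Assumption~2 of~\cite{PBS} without its moment condition. We have made explicit that the derivatives are continuous and the constants positive. Adding a constant to $F$, we assume $F\ge1$, so that $F\asymp\ps x^2$ and $|\nabla F|^2\le CF$. The LSI does not have to be assumed separately.

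\begin{lemma}\label{lem:lsi}
Under Assumption~\ref{hyp:stab}, $\pi$ satisfies the LSI with some constant $\alpha>0$.
\end{lemma}

Put $b_i(\bx)=v_{\mu_\bx}(x_i)$. The algorithm is an Euler scheme for the diffusion on $(\bR^d)^n$ with generator
\[
\cA=\sum_{i=1}^n\big(\lambda\Delta_{x_i}-\lambda\nabla F(x_i)\cdot\nabla_{x_i}+b_i\cdot\nabla_{x_i}\big).
\]

\section{Convergence results of noisy SVGD}\label{sec:results}

\subsection{The limit set is a single point}

We identify random measures that have the same law.

\begin{theorem}\label{th:limit}
Let Assumptions~\ref{hyp:algo} and~\ref{hyp:stab} hold. For every $n$, the diffusion with generator $\cA$ has a unique invariant probability $P^n$. It is exchangeable and has moments of all orders. Let $X_\infty\sim P^n$, let $\mu_\infty^n=\mu_{X_\infty}$, and let $\rho^n$ be the law of $X_\infty^1$. As $k\to\infty$, $X_k$ converges in law to $X_\infty$, and $W_2(\bar\mu_k^n,\rho^n)\to0$ in probability. In particular,
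\[
\mathscr L^n=\{\mu_\infty^n\},\qquad\bar{\mathscr L}^n=\{\rho^n\}.
\]
\end{theorem}

\subsection{Description of the limit at a fixed noise level}

Define
\[
B=\sup_y\big(\|\nabla_2K(\cdot,y)\|_\cH^2+dL\,K(y,y)\big),\quad D=\sup_y|\nabla_2K(y,y)|,\quad \kappa=\frac B{\alpha\lambda},\quad \epsilon_n=\frac{D^2}{2\alpha\lambda^2n}.
\]
For a translation-invariant kernel, $D=\epsilon_n=0$.

\begin{theorem}\label{th:Lq}
Let Assumption~\ref{hyp:stab} hold. Then $P^n$ has a density $h_n$ with respect to $\Pi^n$. For every $n\ge1$ and $q\in(0,\infty)$, the quantity $\|h_n\|_q=(\int h_n^q\,d\Pi^n)^{1/q}$ satisfies
\[
\big|\log\|h_n\|_q\big|\le\kappa|\log q|+\epsilon_n|q-1| .
\]
\end{theorem}

Dividing by $q-1$ and letting $q\downarrow1$ gives
\begin{equation}\label{eq:KL}
\KL{P^n}{\Pi^n}\le\kappa+\epsilon_n .
\end{equation}
Up to constants and assumptions, this is the stationary form of the entropy bound of~\cite{BK}. The range $q>1$ transfers tail bounds from i.i.d.\ samples to noisy SVGD. The range $q<1$ transfers information in the other direction.

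\begin{coro}\label{cor:contig}
Let Assumption~\ref{hyp:stab} hold and fix $\lambda$.
\begin{enumerate}[i)]
\item For any Borel sets $E_n$, $P^n(E_n)\to0$ if and only if $\Pi^n(E_n)\to0$.
\item For all $n$ and $t\ge0$, $\ \bP(W_2(\mu_\infty^n,\pi)\ge w_n+t)\le2^\kappa e^{\epsilon_n}e^{-\alpha nt^2/4}$.
\item If $D=0$ and $\Pi^n(E)=p>0$, then $P^n(E)\le e\,p\,(1+\log(1/p))^\kappa$.
\end{enumerate}
\end{coro}

The next theorem gives the optimal rate for the averaged limit set.

\begin{theorem}\label{th:bias}
Let Assumption~\ref{hyp:stab} hold. There is a constant $C$, depending only on $F$ and $K$, such that for $n\ge2$,
\[
W_2(\rho^n,\pi)+\Big\|\frac{d\rho^n}{d\pi}-1\Big\|_{L^2(\pi)}\le\frac{C\,4^\kappa e^{3\epsilon_n}}{\lambda n}.
\]
The order $1/n$ is attained for $K\equiv1$ and $\pi=\mathcal N(0,I_d)$.
\end{theorem}

To describe the fluctuations, let $L_0^2$ be the space of centered functions in $L^2(\pi)$. Let $A=-\Delta+\nabla F\cdot\nabla$ be the self-adjoint operator on $L_0^2$ associated with the form $\int|\nabla f|^2d\pi$. Let $\sQ$ be the bounded nonnegative operator on $L_0^2$ given by
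\[
\sQ f(x)=\int\ps{\Phi_x,\Phi_y}_\cH\,f(y)\,\pi(dy).
\]

\begin{theorem}\label{th:clt}
Let Assumption~\ref{hyp:stab} hold and fix $\lambda$. Let $f\in L^2(\pi)$ and $f_t=e^{-t(\lambda A+\sQ)}(f-\int f\,d\pi)$. As $n\to\infty$,
\[
\sqrt n\int f\,d(\mu_\infty^n-\pi)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma_\lambda^2(f)),\qquad
\sigma_\lambda^2(f)=\operatorname{Var}_\pi f-2\int_0^\infty\ps{f_t,\sQ f_t}_{L^2(\pi)}\,dt .
\]
Suppose also that $K$ is translation invariant with $\psi(\Lambda)>0$ for all $\Lambda$, and that $f$ is not constant. Then
\[
0<\sigma_\lambda^2(f)<\operatorname{Var}_\pi f\qquad\text{and}\qquad\lim_{\lambda\to0}\sigma_\lambda^2(f)=0 .
\]
\end{theorem}

\subsection{Convergence to the target is uniform in the noise level}

Th.~\ref{th:clt} favors small values of $\lambda$, but $\kappa$ blows up as $\lambda\to0$. We now give a bound that does not involve $\lambda$.

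\begin{assumption}\label{hyp:unif}
There are $\beta,s_0,c,C>0$ such that:
\begin{enumerate}[i)]
\item $x\cdot\nabla F(x)\ge c|x|^2-C$ for all $x$;
\item $K(x,y)=\sk(x-y)$, and outside some ball $\sk$ is smooth with $|\partial^a\sk(z)|\le C_a|z|^{-\beta-|a|}$ for every multi-index $a$;
\item $\sk-c\,\sk_*$ is positive semidefinite, where $\sk_*(z)=\int_0^{2s_0}e^{-s|z|^2}s^{\beta/2-1}ds$.
\end{enumerate}
\end{assumption}

The usual kernels satisfy ii) and iii) for every bandwidth. The inverse multiquadric (IMQ) kernel $(1+|z|^2/\ell^2)^{-\beta/2}$ does so for every $\beta>0$, because it is proportional to $\int_0^\infty e^{-s|z|^2}e^{-s\ell^2}s^{\beta/2-1}ds$. For the Gaussian (RBF) kernel and the Mat\'ern kernels of class $C^2$, take $\beta=d+1$ and $s_0$ small. The spectral density of $\sk_*$ is then at most $Ce^{-|\xi|^2/(8s_0)}$, which gives iii).

\begin{theorem}\label{th:unif}
Let Assumptions~\ref{hyp:stab} and~\ref{hyp:unif} hold. There are $a,C>0$, depending only on $F$ and $K$, such that for all $n\ge2$ and $\Lambda\ge1$,
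\[
\sup_{\lambda>0}\ \bE\,W_2^2(\mu_\infty^n,\pi)\le C\Big(\frac1{\Lambda^2}+\frac{\Lambda^2}{n^a}+\frac{\Lambda^3}{\psi(\Lambda)\sqrt n}\Big).
\]
In particular, the left-hand side is always $O(1/\log n)$. It is $O(1/\log^2n)$ for IMQ kernels, and $O(n^{-a'})$ with some $a'>0$ for Mat\'ern kernels.
\end{theorem}

\subsection{Long-time convergence of the empirical measure}

By convexity, $W_2^2(\rho^n,\pi)\le\bE W_2^2(\mu_\infty^n,\pi)$. Th.~\ref{th:limit} and the portmanteau theorem therefore turn Cor.~\ref{cor:contig} and Th.~\ref{th:unif} into the following strengthening of~\cite[Cor.~1]{PBS}.

\begin{coro}
Under Assumptions~\ref{hyp:algo} and~\ref{hyp:stab}, for all $n$ and $t\ge0$,
\[
\limsup_{k\to\infty}\bP(W_2(\mu_k^n,\pi)\ge w_n+t)\le2^\kappa e^{\epsilon_n}e^{-\alpha nt^2/4}.
\]
If Assumption~\ref{hyp:unif} also holds, then for every $\varepsilon>0$,
\[
\lim_{n\to\infty}\ \sup_{\lambda>0}\ \limsup_{k\to\infty}\bP\big(W_2(\mu_k^n,\pi)+W_2(\bar\mu_k^n,\pi)>\varepsilon\big)=0 .
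\]
\end{coro}

\section{Overview of the proofs}\label{sec:overview}

Th.~\ref{th:limit} follows from standard ergodic arguments for decreasing-step schemes, in the spirit of~\cite{LP}. All other results are derived from the stationarity equation $\int\cA\varphi\,dP^n=0$.

\subsection{Every power of the density has bounded Fisher information}

The computation of~\cite{BBG} shows that the divergence of $b$ relative to $\Pi^n$ equals $nS(\mu_\bx)$ up to a diagonal term. This is a pointwise identity. We can therefore integrate it against any power of $h_n$, and not only against $h_n$ itself.

\begin{prop}\label{prop:tilt}
Let Assumption~\ref{hyp:stab} hold. Let $q>0$, $0<\delta<N$, $u=(h_n\vee\delta)\wedge N$ and $g=u^q/\int u^qd\Pi^n$. Then $J=\int|\nabla g|^2/g\,d\Pi^n$ is finite and
\[
\frac\lambda qJ+n\int S(\mu_\bx)\,g\,d\Pi^n\le B+D\sqrt{J/n}.
\]
\end{prop}

The LSI turns this into a differential inequality for $q\mapsto\log\|u\|_q$, as in Herbst's argument~\cite{BGL}, and Th.~\ref{th:Lq} follows. Integrability of stationary densities in terms of the \emph{size} of a drift perturbation is studied in~\cite{BKS}. Here we use a one-sided bound on its \emph{divergence}.

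\subsection{The stationarity equation linearizes around the target}

By Th.~\ref{th:Lq}, a remainder that is small in $L^2(\Pi^n)$ is also small under $P^n$. In particular, pair correlations are of order $1/n$. This orthogonality argument comes from~\cite{BGS}; see also~\cite{HR} for $L^2$ estimates of correlations of diffusions. What remains of the dynamics is the linear operator $\lambda A+\sQ$. It is coercive for any strength of the interaction, because $\sQ\ge0$. This gives Th.~\ref{th:bias} and~\ref{th:clt}. On finite time intervals, Gaussian fluctuations driven by the linearized dynamics are classical~\cite{FM}.

\subsection{Distant particles are confined at every noise level}

When $D=0$, Prop.~\ref{prop:tilt} with $q=1$ and Fatou's lemma give
\begin{equation}\label{eq:KSD}
\bE\,S(\mu_\infty^n)\le B/n\qquad\text{for every }\lambda>0 .
\end{equation}
To reach $W_2$, we need moments of order above two. Each particle is pulled inwards by its self-interaction $-\sk(0)\nabla F/n$. We show that the distant particles cannot collectively cancel this pull, even for a long-range kernel. We also show that the contribution of the central particles is controlled by $S$, which is of order $1/n$ as well.

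\begin{prop}\label{prop:mom}
Let Assumptions~\ref{hyp:stab} and~\ref{hyp:unif} hold. There is $\eta\in(0,1]$ such that for every $\varepsilon>0$ and all $n$,
\[
\sup_{\lambda>0}\bE\int|x|^{2+2\eta}d\mu_\infty^n\le C_\varepsilon n^\varepsilon .
\]
\end{prop}

We conclude by smoothing at scale $1/\Lambda$. Related smoothing arguments appear in~\cite{GM,KBGM,VG}.

\begin{prop}\label{prop:W2}
Let Assumptions~\ref{hyp:stab} and~\ref{hyp:unif} hold. For every finitely supported probability $\mu$ and all $\Lambda,r\ge1$,
\[
W_2^2(\mu,\pi)\le C\Big(\frac1{\Lambda^2}+\frac1r+\frac{\Lambda^3r^{d+3}}{\psi(\Lambda)}S(\mu)+\Lambda^2\int_{|x|>r}|x|^2d\mu\Big).
\]
\end{prop}

\section{The noise needed to avoid variance collapse}\label{sec:collapse}

The constant in Th.~\ref{th:unif} depends on the dimension, and this cannot be avoided. Consider the RBF experiment of~\cite[Sec.~6]{PBS}, which follows~\cite{Ba}. It measures the dimension-averaged marginal variance $\mathsf V(\bx)=\frac1{nd}\sum_i|x_i-\frac1n\sum_jx_j|^2$, whose ideal value is $1$.

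\begin{prop}\label{prop:collapse}
Let $\pi=\mathcal N(0,I_d)$ and $K(x,y)=e^{-|x-y|^2/2}$. For all $n,d,\lambda$,
\[
\Big|\sqrt{\bE\mathsf V(X_\infty)}-\sqrt{1-1/n}\Big|\le\frac2{\sqrt{n\lambda}},\qquad\bE\mathsf V(X_\infty)\le\frac{n\lambda+n/d}{n\lambda+1}.
\]
Hence, for $\lambda=\lambda_n$, we have $\sup_d|\bE\mathsf V(X_\infty)-1|\to0$ as $n\to\infty$ if and only if $n\lambda_n\to\infty$.
\end{prop}

\section{Conclusion}\label{sec:ccl}

At a fixed noise level, the limit of noisy SVGD is contiguous to an i.i.d.\ sample and has bias $O(1/n)$. With the usual kernels it has strictly smaller asymptotic variance than that sample. In fixed dimension it is consistent at every noise level, whereas avoiding collapse in all dimensions at once requires $\lambda\gg1/n$ in the Gaussian example.

Several questions remain. Our results take $k\to\infty$ first and give no iteration count. The factor $4^\kappa$ in Th.~\ref{th:bias} is probably far from optimal. We do not know whether the rates of Th.~\ref{th:unif} are sharp.

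\appendix
\part*{Appendix}

\section{Preliminaries}

\paragraph{Proof of Lem.~\ref{lem:lsi}.}
By~\cite[Th.~1.2]{CGW}, $\pi$ satisfies an LSI if $\nabla^2F$ is bounded below and some $C^2$ function $W\ge1$ satisfies $\Delta W-\nabla F\cdot\nabla W\le(C-c|x|^2)W$ with $c>0$. For $W=e^{F/2}$, the left-hand side is $(\frac12\Delta F-\frac14|\nabla F|^2)W$, so Assumption~\ref{hyp:stab} gives the condition. \qed

\paragraph{Stein identities.}
Finite combinations $f$ of the functions $K(\cdot,x)$ satisfy $\partial_lf(y)=\ps{f,\partial_{y_l}K(\cdot,y)}_{\cH_0}$. Hence $\|f\|_\infty+\|\nabla f\|_\infty\le C\|f\|_{\cH_0}$. By density, every $f\in\cH_0$ is $C^1$ and satisfies both relations. It follows that $|\Phi_y(x)|+\|\Phi_y\|_\cH\le C\ps y$, and that for $g\in\cH$,
\begin{equation}\label{eq:stein}
\ps{g,\Phi_y}_\cH=\dv g(y)-\nabla F(y)\cdot g(y).
\end{equation}
Integrating by parts, we get for $g\in\cH$ and $f\in H^1(\pi)$,
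\begin{equation}\label{eq:ibp}
\int g\cdot\nabla f\,d\pi=-\int f(y)\ps{g,\Phi_y}_\cH\,\pi(dy),\qquad\text{and in particular}\quad\int\Phi_y\,\pi(dy)=0 .
\end{equation}

\section{Proof of Th.~\ref{th:limit}}

In this section, constants may depend on $n$ and $\lambda$. The full drift $\mathsf b=(b_i-\lambda\nabla F(x_i))_i$ is continuous with linear growth. The diffusion therefore exists and is unique in law~\cite[Prop.~5.3.6 and 5.3.10]{KS}. Let $(\mathsf P_t)$ be its semigroup.

\paragraph{Lyapunov function.}
Let $V(\bx)=\int F\,d\mu_\bx\asymp1+|\bx|^2$. Write $v_{\mu_\bx}=g'-g$ with $g=\int K(\cdot,y)\nabla F(y)\,d\mu_\bx$ and $\|g'\|_\cH\le C$. Then $\nabla V\cdot b=\ps{g,g'-g}_\cH\le C$, so $\nabla V\cdot\mathsf b\le C-cV$. For every integer $p\ge1$ we have $\|\nabla^2V^p\|\le CV^{p-1}$. Hence $\cA V^p\le C-cV^p$ and $\mathsf P_tV^p\le e^{-ct}V^p+C$.

\paragraph{Ergodicity.}
Let $|\bx|\le r$. Compare the diffusion started at $\bx$ with $Y_t=(1-t)\bx+\sqrt{2\lambda}W_t$, where $W$ is a Brownian motion. The law of $Y_1$ is $\Gamma=\mathcal N(0,2\lambda I)$. By Girsanov's theorem, $\mathsf P_1(\bx,\cdot)=p_\bx\Gamma$ for a density $p_\bx$ with
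\[
\int-\log p_\bx\,d\Gamma\le\frac1{4\lambda}\bE\int_0^1|\mathsf b(Y_t)+\bx|^2dt\le C_r .
\]
Since $\int(\log p_\bx)_+d\Gamma\le1$, Markov's inequality gives $\Gamma(p_\bx<\varepsilon_r)\le1/4$ for $\varepsilon_r=e^{-4(C_r+1)}$. Thus $\int p_\bx\wedge p_{\bx'}\,d\Gamma\ge\varepsilon_r/2$ whenever $|\bx|,|\bx'|\le r$.

Harris' theorem~\cite[Th.~1.5]{HMS} states that the bound on $\mathsf P_tV$, together with such an overlap on each sublevel set of $V$, gives a unique invariant probability $P^n$ and
\begin{equation}\label{eq:harris}
\|\mathsf P_t(\bx,\cdot)-P^n\|_{TV}\le Ce^{-ct}V(\bx).
\end{equation}
Uniqueness implies exchangeability. The bounds on $\mathsf P_tV^p$ show that $P^n$ has all moments. By It\^o's formula,
\begin{equation}\label{eq:stat}
\int\cA\varphi\,dP^n=0
\end{equation}
for every $C^2$ function $\varphi$ whose derivatives up to order two have polynomial growth.

\paragraph{Last iterate.}
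By conditioning, we may take $X_0$ deterministic. For $\gamma\le1$ and $\xi$ standard Gaussian, Taylor's formula gives
\[
\bE V^p(\bx+\gamma\mathsf b(\bx)+\sqrt{2\lambda\gamma}\,\xi)\le(1-c\gamma+C\gamma^2)V^p(\bx)+C\gamma V^{p-1}(\bx).
\]
Since $\gamma_k\to0$, it follows that $\sup_k\bE V^p(X_k)<\infty$ for all $p$. In particular, $(X_k)$ is tight.

Suppose that $X_{k_m}$ converges in law to $P$. Fix $T>0$ and choose $j_m$ with $\tau_{k_m}-\tau_{j_m}\to T$. Interpolate the scheme by freezing the drift between grid times and using Brownian increments, and shift time by $\tau_{j_m}$. The moment bounds and Kolmogorov's criterion make these processes tight. As $\mathsf b$ is continuous and the steps vanish, each limit point is a weak solution of the diffusion. Its initial law $P'$ satisfies $\int V\,dP'\le C$, with $C$ independent of $T$. Hence $P=P'\mathsf P_T$, and~\eqref{eq:harris} gives $\|P-P^n\|_{TV}\le Ce^{-cT}$. Letting $T\to\infty$ yields $P=P^n$.

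\paragraph{Averages.}
Let $f$ be continuous with $1\le f\le2$. Let $l_m\to\infty$ and $\tau_{k_m}-\tau_{l_m}\to\infty$. Reweight the probability by $f(X_{l_m})/\bE f(X_{l_m})$. This leaves the transitions after step $l_m$ unchanged and at most doubles the moments. The previous argument thus applies under the reweighted probabilities, and shows that $\bE f(X_{l_m})f(X_{k_m})\to(\int f\,dP^n)^2$.

Expanding the square, we obtain $\tau_k^{-1}\sum_{j\le k}\gamma_jf(X_j)\to\int f\,dP^n$ in $L^2$. By linearity, truncation and the moment bounds, this extends to all continuous $f$ with quadratic growth. Therefore $W_2(\bar\mu_k^n,\rho^n)\to0$ in probability. \qed

\section{Comparison with independent samples}

We write $h=h_n$ and $\Pi=\Pi^n$.

\subsection{Proof of Prop.~\ref{prop:tilt}}

\paragraph{Divergence of the drift.}
Let $e_i=\frac1n\nabla_2K(x_i,x_i)$, so that $|e|\le D/\sqrt n$. Let
\[
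b_i^0=b_i-e_i=\frac1n\sum_{j\ne i}\Phi_{x_j}(x_i)-\frac1nK(x_i,x_i)\nabla F(x_i).
\]
This field is $C^1$ in $x_i$, with derivatives of polynomial growth. Note that $\nabla[K(y,y)]=2\nabla_2K(y,y)$ and
\[
\|\Phi_y\|_\cH^2=\|\nabla_2K(\cdot,y)\|_\cH^2-2\nabla_2K(y,y)\cdot\nabla F(y)+K(y,y)|\nabla F(y)|^2 .
\]
Using~\eqref{eq:stein} for the terms $j\ne i$, we obtain the following variant of the identity of~\cite{BBG}:
\begin{align}
\sum_i\big(\dv_{x_i}b_i^0-\nabla F(x_i)\cdot b_i^0\big)
&=\frac1n\sum_{i,j}\ps{\Phi_{x_i},\Phi_{x_j}}_\cH-\int\big(\|\nabla_2K(\cdot,y)\|_\cH^2+K(y,y)\Delta F(y)\big)\mu_\bx(dy)\notag\\
&\ge nS(\mu_\bx)-B.\label{eq:div}
\end{align}

\paragraph{Regularity.}
We use two facts from~\cite[Ch.~1 and Th.~3.1.2]{BKRS}. Suppose that a probability $P$ satisfies $\int(\lambda\Delta\varphi+\mathsf b\cdot\nabla\varphi)\,dP=0$ for all $\varphi\in C_c^\infty$. If $\mathsf b$ is locally bounded, then $P$ has a continuous density $p$, which lies in $W^{1,r}_{loc}$ for every finite $r$. If $\mathsf b\in L^2(P)$, then $\int|\nabla p|^2/p<\infty$.

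Both facts apply to $P^n$. Hence $h$ exists and $\int|\nabla h|^2/h\,d\Pi<\infty$. In particular $\nabla u\in L^2(\Pi)$ and $J<\infty$. The flux $\lambda\nabla h-hb$ lies in $L^1(\Pi)\cap L^2_{loc}$, and~\eqref{eq:stat} reads
\[
\int(\lambda\nabla h-hb)\cdot\nabla\varphi\,d\Pi=0 .
\]
This holds for $\varphi\in C_c^\infty$, and by density for compactly supported $\varphi\in H^1$.

\paragraph{Testing with a power.}
Take $\varphi=\zeta(\bx/r)\int_1^ut^{q-2}dt$, where $\zeta$ is a smooth cutoff equal to $1$ near the origin. The term containing $\nabla\zeta$ is $O(1/r)$, because the flux is integrable and $\delta\le u\le N$. Moreover $h=u$ and $\nabla h=\nabla u$ almost everywhere on $\{\nabla u\ne0\}$. Letting $r\to\infty$ gives
\[
\lambda\int u^{q-2}|\nabla u|^2d\Pi=\int u^{q-1}b\cdot\nabla u\,d\Pi,\qquad\text{that is,}\qquad\frac\lambda qJ=\int b\cdot\nabla g\,d\Pi .
\]
Integration by parts and~\eqref{eq:div} give $\int b^0\cdot\nabla g\,d\Pi\le B-n\int S(\mu_\bx)g\,d\Pi$. The Cauchy--Schwarz inequality gives $\int e\cdot\nabla g\,d\Pi\le D\sqrt{J/n}$. \qed

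\subsection{Proof of Th.~\ref{th:Lq}}

Since $D\sqrt{J/n}\le\frac\lambda{2q}J+\frac{qD^2}{2\lambda n}$, Prop.~\ref{prop:tilt} gives
\begin{equation}\label{eq:J}
J\le\frac{2qB}\lambda+\frac{q^2D^2}{\lambda^2n}.
\end{equation}
By the LSI for $\Pi$, for every $q>0$,
\[
0\le\frac d{dq}\log\|u\|_q=\frac1{q^2}\int g\log g\,d\Pi\le\frac J{2\alpha q^2}\le\frac\kappa q+\epsilon_n .
\]
Integrate between $1$ and $q$. Then let $\delta\to0$ and $N\to\infty$, so that $\|u\|_q\to\|h\|_q$ and $\|u\|_1\to1$. \qed

\subsection{Proof of Cor.~\ref{cor:contig}}

For $q\ge1$, H\"older's inequality gives $P^n(E)\le q^\kappa e^{\epsilon_n(q-1)}\Pi(E)^{1-1/q}$. The choice $q=1+\log(1/p)$ proves iii). The choice $q=2$ proves the ``if'' part of i). It also proves ii), because $\Pi(W_2(\mu_\bx,\pi)\ge w_n+t)\le e^{-\alpha nt^2/2}$.

For $q<1$, apply H\"older's inequality on $E_n$ and on its complement:
\[
q^{\kappa q}e^{-\epsilon_n}\le\int h^q\,d\Pi\le P^n(E_n)^q+\Pi(E_n^c)^{1-q}.
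\]
If $P^n(E_n)\to0$, then $\liminf_n\Pi^n(E_n^c)\ge q^{\kappa q/(1-q)}$. The right-hand side tends to $1$ as $q\to0$. \qed

\subsection{Proof of Th.~\ref{th:bias}}

Write the one- and two-particle densities of $P^n$, relative to $\pi$ and $\pi^{\otimes2}$, as
\[
1+g_1(x)\qquad\text{and}\qquad1+g_1(x)+g_1(y)+g_2(x,y).
\]
The function $g_2$ is centered in each variable. The functions $g_2(x_i,x_j)$, $i<j$, are therefore orthogonal in $L^2(\Pi)$, and each has inner product $\|g_2\|_2^2$ with $h$. Bessel's inequality gives $\binom n2\|g_2\|_2^2\le\|h\|_2^2$. By Jensen's inequality, $\|1+g_1\|_4\le\|h\|_4$. By~\eqref{eq:J} with $q=2$ and monotone convergence, $h\in H^1(\Pi)$, so $g_1\in H^1(\pi)$.

Apply~\eqref{eq:stat} to $\varphi(x_1)$ with $\varphi\in C_c^\infty(\bR^d)$. Using $\int\Phi_y\,\pi(dy)=0$ and writing $v=v_{g_1\pi}$, we get
\[
\lambda\int\nabla g_1\cdot\nabla\varphi\,d\pi=\frac{n-1}n\int v\cdot\nabla\varphi\,d\pi+\int\mathsf r\cdot\nabla\varphi\,d\pi,
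\]
where
\[
\mathsf r(x)=\frac1n\Phi_x(x)(1+g_1(x))+\frac{n-1}n\int\Phi_y(x)\,g_2(x,y)\,\pi(dy).
\]
Since $|\Phi_y(x)|\le C\ps y$, we have $\|\mathsf r\|_2\le C\|h\|_4/n$. By density, we may take $\varphi=g_1$. By~\eqref{eq:ibp}, $\int v\cdot\nabla g_1\,d\pi=-\|v\|_\cH^2\le0$. Hence $\lambda\|\nabla g_1\|_2\le C\|h\|_4/n$. The Poincar\'e inequality bounds $\|g_1\|_2$ by $\alpha^{-1/2}\|\nabla g_1\|_2$, and
\[
W_2^2(\rho^n,\pi)\le\tfrac2\alpha\KL{\rho^n}\pi\le\tfrac2\alpha\|g_1\|_2^2 .
\]
Th.~\ref{th:Lq} with $q=4$ gives the stated bound.

For $K\equiv1$ and $\pi=\mathcal N(0,I_d)$, we have $b_i=-\bar x$, where $\bar x$ is the mean of the particles. At stationarity, $\bar x$ and $x_1-\bar x$ are independent centered Gaussian vectors with covariances $\frac\lambda{n(1+\lambda)}I_d$ and $(1-\frac1n)I_d$. Thus $\rho^n=\mathcal N(0,(1-\frac1{n(1+\lambda)})I_d)$ and $W_2(\rho^n,\pi)\ge\frac{\sqrt d}{2n(1+\lambda)}$. \qed

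\subsection{Proof of Th.~\ref{th:clt}}

Let $M=\lambda A+\sQ$. It is self-adjoint on $\mathrm{Dom}(A)\subset L_0^2$, and $M\ge\alpha\lambda$. For $f\in L_0^2$, let $Z_n(f)=n^{-1/2}\sum_if(x_i)$, so that $\|Z_n(f)\|_{L^2(\Pi)}=\|f\|_2$.

\paragraph{Compactness.}
For $f,g\in L_0^2$, define
\[
\chi_n(f)=\int e^{iZ_n(f)}dP^n,\qquad\chi_n'(f)g=i\int Z_n(g)\,e^{iZ_n(f)}dP^n .
\]
We have $\sup_n\|h_n\|_4<\infty$ and $|e^{is}-e^{it}|^4\le4|s-t|^2$. H\"older's inequality gives, uniformly in $n$,
\[
|\chi_n'(f)g|\le C\|g\|_2,\qquad|\chi_n'(f)g-\chi_n'(\tilde f)g|\le C\|g\|_2\|f-\tilde f\|_2^{1/2}.
\]
Hence $|\chi_n(f+g)-\chi_n(f)-\chi_n'(f)g|\le C\|g\|_2^{3/2}$. The space $L_0^2$ is separable. So every subsequence has a further subsequence along which $\chi_n(f)$ and $\chi_n'(f)g$ converge for all $f,g$. The limits $\chi$ and $\chi'$ satisfy the same bounds, so $\chi$ is continuously differentiable with derivative $\chi'$.

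\paragraph{The limit equation.}
Let $f=\varphi-\int\varphi\,d\pi$ with $\varphi\in C_c^\infty$, and let $\Upsilon(x,y)=\Phi_y(x)\cdot\nabla f(x)+\sQ f(y)$. Direct differentiation gives
\[
\cA e^{iZ_n(f)}=e^{iZ_n(f)}\Big(-iZ_n(Mf)-\lambda\int|\nabla f|^2d\mu_\bx+i\sqrt n\iint\Upsilon\,d\mu_\bx d\mu_\bx\Big).
\]
By~\eqref{eq:ibp}, $\Upsilon$ is $\pi$-centered in each variable. Also $|\Upsilon(x,y)|\le C\ps y$. Hence $\iint\Upsilon\,d\mu_\bx d\mu_\bx$ is $O(1/n)$ in $L^2(\Pi)$. Moreover, $\int|\nabla f|^2d(\mu_\bx-\pi)$ is $O(n^{-1/2})$ in $L^2(\Pi)$. Since $\|h_n\|_2$ is bounded, \eqref{eq:stat} gives in the limit
\begin{equation}\label{eq:char}
\chi'(f)Mf=-\lambda\|\nabla f\|_2^2\,\chi(f).
\end{equation}
These functions $f$ form a core of $A$. Indeed, elements of $\mathrm{Dom}(A)$ are in $H^2_{loc}$, cutoffs converge in graph norm because $|\nabla F|\le C\ps x$, and one can then mollify. So~\eqref{eq:char} holds on $\mathrm{Dom}(A)$.

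\paragraph{Solving it.}
Let $f\in L_0^2$ and $f_t=e^{-tM}f$. For $t>0$, \eqref{eq:char} gives $\frac d{dt}\chi(f_t)=\lambda\|\nabla f_t\|_2^2\,\chi(f_t)$. Since $\chi(f_t)\to\chi(0)=1$ as $t\to\infty$,
\[
\chi(f)=e^{-\sigma^2/2},\qquad\sigma^2=2\lambda\int_0^\infty\|\nabla f_t\|_2^2\,dt .
\]
The identity $\|f\|_2^2=2\int_0^\infty\ps{f_t,Mf_t}\,dt$ shows that $\sigma^2=\sigma_\lambda^2(f)$. The limit does not depend on the subsequence. Applying this to all multiples of $f$ proves the central limit theorem. The formula also shows that $\sigma_\lambda^2(f)>0$ when $f\ne0$.

\paragraph{Variance reduction.}
Assume $\psi>0$. We have $\ps{f,\sQ f}=S(f\pi)$. If this vanishes, then $m_{f\pi}=0$ by~\eqref{eq:fourier}. This means $\nabla f=0$ in the sense of distributions, so $f=0$. Thus $\sQ$ is injective on $L_0^2$. For $f\ne0$, we get $\ps{f_t,\sQ f_t}>0$ near $t=0$, and so $\sigma_\lambda^2(f)<\|f\|_2^2$.

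As $\lambda\to0$, $Mg\to\sQ g$ for every $g$ in the common core $\mathrm{Dom}(A)$. This implies strong resolvent convergence, hence $e^{-tM}f\to e^{-t\sQ}f$~\cite[Th.~VIII.25 and VIII.20]{RS}. By Fatou's lemma and the injectivity of $\sQ$,
\[
\liminf_{\lambda\to0}\,2\int_0^\infty\ps{f_t,\sQ f_t}\,dt\ge2\int_0^\infty\ps{f,\sQ e^{-2t\sQ}f}\,dt=\|f\|_2^2 .
\]
Therefore $\sigma_\lambda^2(f)\to0$. \qed

\section{Uniformity in the noise level}

In this section, Assumptions~\ref{hyp:stab} and~\ref{hyp:unif} hold, and constants never depend on $n$ or $\lambda$. The radius $R_0$ is a sufficiently large constant. We use the bounds $|\sk(z)|+|\nabla\sk(z)|\le C\ps z^{-\beta}$ and $\sk_*(z)\asymp\ps z^{-\beta}$. We also use
\begin{align}
\nabla F(x)\cdot\nabla F(y)&=\tfrac12\big(|\nabla F(x)|^2+|\nabla F(y)|^2-|\nabla F(x)-\nabla F(y)|^2\big)\notag\\
&\ge c(|x|^2+|y|^2)-C-C|x-y|^2.\label{eq:align}
\end{align}
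The spectral density of $e^{-s|z|^2}$ is a constant times $s^{-d/2}e^{-|\xi|^2/(4s)}$. Keeping only $s\in[s_0,2s_0]$ in Assumption~\ref{hyp:unif}~iii) therefore gives
\begin{equation}\label{eq:gauss}
\varsigma(d\xi)\ge c\,e^{-|\xi|^2/(4s_0)}d\xi .
\end{equation}

\subsection{Two deterministic lemmas}

The first lemma localizes the Stein discrepancy.

\begin{lemma}\label{lem:loc}
Let $\mu$ be a finitely supported probability, let $R\ge R_0$, and let $\mu_{\rm in}$ be the restriction of $\mu$ to $\bB_R$. Then
\[
\int_{\bB_1}|\hat m_{\mu_{\rm in}}|^2d\xi+\int_{|x|>R}\mu(x+\bB_1)\,\mu(dx)\le CS(\mu)+Ce^{-cR^2}.
\]
\end{lemma}

\begin{proof}
Let $S_0$ be the analogue of $S$ for the kernel $e^{-s_0|x-y|^2}$. By~\eqref{eq:fourier} and~\eqref{eq:gauss},
\[
c\int_{\bB_1}|\hat m_\nu|^2d\xi\le S_0(\nu)\le CS(\nu).
\]
We also have $S_0(\nu)=\iint H\,d\nu\,d\nu$, where, with $z=x-y$,
\[
H(x,y)=e^{-s_0|z|^2}\big(\nabla F(x)\cdot\nabla F(y)-2s_0z\cdot(\nabla F(x)-\nabla F(y))+2s_0d-4s_0^2|z|^2\big).
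\]
If $|x|\vee|y|>R$, then~\eqref{eq:align} gives $H\ge e^{-s_0|z|^2}(cR^2-C|z|^2)$. This is at least a positive constant when $|z|\le1$, and it can be negative only when $|z|\ge c'R$. Hence $H\ge c\mathbf 1_{|z|\le1}-Ce^{-cR^2}$ for these pairs. The remaining pairs contribute $S_0(\mu_{\rm in})$ to $S_0(\mu)$.
\end{proof}

The second lemma shows that the forces created by distant particles cannot cancel each other. For nonzero $x,y$, let $\varrho(x,y)=\frac{|x|\vee|y|}{|x|\wedge|y|}$. Let $O_j=\{2^j\le|x|<2^{j+1}\}$.

\begin{lemma}\label{lem:coer}
Let $\nu$ be a finitely supported nonnegative measure on $\{|x|\ge R_0\}$. Set $\sigma(dx)=|x|\nu(dx)$, $a_j=2^{-j\beta/2}\sigma(O_j)$, and
\[
\cQ=\iint\sk(x-y)\,\nabla F(x)\cdot\nabla F(y)\,d\nu\,d\nu,\qquad\cE=\iint\varrho(x,y)^{\beta/4}\ps{x-y}^{-\beta}d\sigma\,d\sigma .
\]
Then $\cE+\sum_ja_j^2\le C\cQ$.
\end{lemma}

\begin{proof}
Define $\cQ_*$ and $\cQ_s$ like $\cQ$, with $\sk$ replaced by $\sk_*$ and by $e^{-s|\cdot|^2}$. Then $\cQ_s\ge0$ and
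\[
\cQ\ge c\,\cQ_*=c\int_0^{2s_0}\cQ_s\,s^{\beta/2-1}ds .
\]
In the product reproducing kernel Hilbert space of $e^{-s|x-y|^2}$, the field
\[
x\mapsto\sqrt{2s}\,xe^{-s|x|^2}=(2s)^{-1/2}\nabla_ye^{-s|x-y|^2}\big|_{y=0}
\]
has norm $\sqrt d$. By the Cauchy--Schwarz inequality and Assumption~\ref{hyp:unif}~i), for $4^{-j-1}\le s\le4^{-j}$,
\[
\sqrt{d\,\cQ_s}\ge\sqrt{2s}\int x\cdot\nabla F(x)\,e^{-s|x|^2}d\nu\ge c\,\sigma(O_j).
\]
Since $R_0$ is large, $4^{-j}\le2s_0$ whenever $\sigma(O_j)>0$. Integrating in $s$ gives $\sum_ja_j^2\le C\cQ_*$.

Call a pair $(x,y)$ \emph{close} if $|x-y|\le\varepsilon_0(|x|\vee|y|)$, and \emph{separated} otherwise. By~\eqref{eq:align}, we can choose $\varepsilon_0\le1/2$ so that close pairs satisfy $\nabla F(x)\cdot\nabla F(y)\ge c|x||y|$. They also satisfy $\varrho\le2$. Splitting $\cE=\cE_{\rm cl}+\cE_{\rm sep}$ accordingly, we obtain $\cQ_*\ge c\,\cE_{\rm cl}-C\cE_{\rm sep}$.

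A separated pair in $O_j\times O_l$ has $\ps{x-y}^{-\beta}\le C2^{-\beta(j\vee l)}$ and $\varrho\le2^{|j-l|+1}$. Hence
\[
\cE_{\rm sep}\le C\sum_{j,l}2^{-\beta|j-l|/4}a_ja_l\le C\sum_ja_j^2\le C\cQ_* .
\]
It follows that $\cE_{\rm cl}\le C\cQ_*$ as well.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:mom}}

Fix $\delta>0$ and let $R=R_1n^\delta$. The small exponent $\eta\le\min(1,\beta/8)$ and the large constant $R_1\ge R_0$ are chosen below, independently of $\delta$. The letter $N$ denotes exponents that depend only on $d$ and $\beta$.

For $\bx\in(\bR^d)^n$, split $\mu=\mu_\bx$ into its restrictions $\mu_{\rm in}$, $\mu_{\rm mid}$ and $\mu_{\rm out}$ to
\[
\{|x|\le R\},\qquad\{R<|x|\le R^2\},\qquad\{|x|>R^2\}.
\]
Split $v_\mu=v_{\rm in}+v_{\rm mid}+v_{\rm out}$ accordingly. Set
\[
\Theta=(S(\mu)+1/n)^{1/2},\qquad\cM=\int|x|^{2+2\eta}d\mu_{\rm out},\qquad\theta=F^{\eta/2}.
\]
Let $\vartheta:\bR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
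\[
w(t)=t^\eta\vartheta(t/R^3),\qquad G(x)=\int_0^{F(x)}w(t)\,dt,\qquad\varphi(\bx)=\int G\,d\mu_\bx .
\]
For large $R_1$, we have $\nabla G=0$ on $\bB_R$ and $\nabla G=\theta^2\nabla F$ outside $\bB_{R^2}$. Therefore $\cA\varphi=T_1+T_2+T_3+\lambda T_4$, where
\begin{align*}
T_1&=\int\theta^2\nabla F\cdot v_{\rm out}\,d\mu_{\rm out},&T_2&=\int\nabla G\cdot v_\mu\,d\mu_{\rm mid},\\
T_3&=\int\theta^2\nabla F\cdot(v_{\rm in}+v_{\rm mid})\,d\mu_{\rm out},&T_4&=\int(\Delta G-\nabla F\cdot\nabla G)\,d\mu .
\end{align*}
We use the notation of Lem.~\ref{lem:coer} with $\nu=\theta\mu_{\rm out}$. The terms of $\cE$ that pair a particle with itself give
\begin{equation}\label{eq:self}
\cQ\ge c\,\cE\ge\frac cn\,\cM .
\end{equation}

\paragraph{Step 1: interaction between outer particles.}
We symmetrize in $x$ and $y$, as in the IMS localization formula~\cite{CFKS}:
\begin{align*}
T_1=-\cQ&-\frac12\iint(\theta(x)-\theta(y))^2\,\sk(x-y)\,\nabla F(x)\cdot\nabla F(y)\,d\mu_{\rm out}d\mu_{\rm out}\\
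&-\iint\theta(x)^2\,\nabla F(x)\cdot\nabla\sk(x-y)\,d\mu_{\rm out}d\mu_{\rm out}.
\end{align*}
For $|x|,|y|>R^2$, the number $t=\log(\theta(x)/\theta(y))$ satisfies $|t|\le\eta(C+\log\varrho)$. Hence, with $C$ independent of $\eta$ and $R$,
\[
\frac{(\theta(x)-\theta(y))^2}{\theta(x)\theta(y)}\le t^2e^{|t|}\le C\eta^2\varrho^{\beta/4},\qquad\frac{\theta(x)}{\theta(y)|y|}\le\frac C{R^2}\varrho^{\beta/4}.
\]
Thus $T_1\le-\cQ+C(\eta^2+R^{-2})\cE$. By Lem.~\ref{lem:coer}, we can fix $\eta$ small and $R_1$ large so that $T_1\le-\cQ/2$. From now on, constants may depend on $\delta$.

\paragraph{Step 2: the intermediate region.}
Since $e^{-cR^2}\le C/n$, the right-hand side in Lem.~\ref{lem:loc} is at most $C\Theta^2$. Partition the intermediate region into at most $CR^{2d}$ cells of diameter at most $1$. By that lemma, the squares of their masses sum to at most $C\Theta^2$. The Cauchy--Schwarz inequality gives
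\begin{equation}\label{eq:mid}
\mu_{\rm mid}(\bR^d)\le CR^d\Theta .
\end{equation}
Since $\|v_\mu\|_\infty\le C\Theta$ and $|\nabla G|\le CR^6$ on $\bB_{R^2}$, we get $|T_2|\le CR^N\Theta^2$.

\paragraph{Step 3: the field of the inner and intermediate particles.}
Let $|x|>R^2$. We have $|\Phi_y(x)|\le C\ps y\ps{x-y}^{-\beta}\le C\ps y^{1+\beta}|x|^{-\beta}$. By~\eqref{eq:mid}, this gives $|v_{\rm mid}(x)|\le CR^N\Theta|x|^{-\beta}$.

Next, let $\zeta$ be smooth, equal to $1$ on $\bB_2$ and supported in $\bB_3$. By~\eqref{eq:fourier}, $-v_{\rm in}(x)$ is the value of the distribution $m_{\mu_{\rm in}}$ on the test function $f(y)=\zeta(y/R)\sk(x-y)$. Assumption~\ref{hyp:unif}~ii) gives $|\partial^af|\le C_a|x|^{-\beta}R^{-|a|}$. So, for every $p$,
\[
|\hat f(\xi)|\le C_p|x|^{-\beta}R^d(1+R|\xi|)^{-p}.
\]
Apply Parseval's identity. On $\bB_1$, use Lem.~\ref{lem:loc}. Outside $\bB_1$, use $|\hat m_{\mu_{\rm in}}(\xi)|\le C(R+|\xi|)$. For $p$ large enough, depending on $\delta$, this yields
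\[
|v_{\rm in}(x)|\le C|x|^{-\beta}R^d(\Theta+R^{1-p})\le CR^d\Theta|x|^{-\beta}.
\]
Since $\eta<\beta/2$, the Cauchy--Schwarz inequality and Lem.~\ref{lem:coer} give
\[
|T_3|\le CR^N\Theta\int\theta(x)|x|^{-\beta}d\sigma\le CR^N\Theta\sum_{j\ge0}2^{j(\eta-\beta/2)}a_j\le CR^N\Theta\sqrt\cQ\le\frac\cQ4+CR^{2N}\Theta^2 .
\]

\paragraph{Step 4: the Langevin part.}
We have
\[
\Delta G-\nabla F\cdot\nabla G=w(F)\Delta F+(w'(F)-w(F))|\nabla F|^2 .
\]
Where $F<2R^3$, this is at most $CR^3$. Where $F\ge2R^3$, it is at most $F^\eta(dL-|\nabla F|^2/2)\le-c|x|^{2+2\eta}$, because $R_1$ is large. Thus $T_4\le CR^3-c\cM$.

\paragraph{Conclusion.}
Adding the four bounds and using~\eqref{eq:self}, we obtain at every $\bx$,
\[
\cA\varphi\le-c\Big(\lambda+\frac1n\Big)\cM+CR^N\Big(\lambda+\frac1n+S(\mu_\bx)\Big).
\]
Integrate against $P^n$, using~\eqref{eq:stat} and~\eqref{eq:KSD}. The factor $\lambda+1/n$ cancels, leaving $\int\cM\,dP^n\le CR^N$. The particles in $\bB_{R^2}$ add at most $R^8$ to the moment. Since $R=R_1n^\delta$ and $\delta$ is arbitrary, the proposition follows. \qed

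\subsection{Proof of Prop.~\ref{prop:W2}}

If $\mu(\bB_r)<1/2$, then $\int_{|x|>r}|x|^2d\mu\ge r^2/2$. The claim then follows from $W_2^2(\mu,\pi)\le C+2\int|x|^2d\mu$. So assume $\mu(\bB_r)\ge1/2$.

Take a nonzero real Schwartz function $\phi$ whose Fourier transform is supported in $\bB_{1/2}$. Let $\omega$ be the probability density proportional to $\phi^2*\ps\cdot^{-d-3}$. Then $\omega\asymp\ps\cdot^{-d-3}$, $|\nabla\omega|\le C\omega$, and $\hat\omega$ is supported in $\bB_1$. Let $\omega_\Lambda=\Lambda^d\omega(\Lambda\,\cdot)$ and $\rho=\omega_\Lambda*\mu$. We have $W_2^2(\mu,\rho)\le C\Lambda^{-2}$. By the LSI and Talagrand's inequality,
\[
W_2^2(\rho,\pi)\le\alpha^{-2}\int|\nabla\rho+\rho\nabla F|^2/\rho\,dx .
\]
Write
\[
\nabla\rho+\rho\nabla F=\omega_\Lambda*m_\mu+\mathsf c,\qquad\mathsf c(x)=\int\omega_\Lambda(x-y)(\nabla F(x)-\nabla F(y))\,\mu(dy).
\]
By the Cauchy--Schwarz inequality, $\int|\mathsf c|^2/\rho\le L^2\int|z|^2\omega_\Lambda(z)\,dz\le C\Lambda^{-2}$.

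On $\bB_{2r}$ we have $\rho\ge c\Lambda^{-3}r^{-d-3}$. Plancherel's identity and~\eqref{eq:fourier} give
\[
\int_{\bB_{2r}}\frac{|\omega_\Lambda*m_\mu|^2}\rho\le C\Lambda^3r^{d+3}\int_{\bB_\Lambda}|\hat m_\mu|^2d\xi\le\frac{C\Lambda^3r^{d+3}}{\psi(\Lambda)}S(\mu).
\]
Outside $\bB_{2r}$, we use $|\nabla\omega_\Lambda|\le C\Lambda\omega_\Lambda$ and the Cauchy--Schwarz inequality:
\[
\frac{|\omega_\Lambda*m_\mu|^2}\rho(x)\le C\int\omega_\Lambda(x-y)(\Lambda^2+|y|^2)\,\mu(dy).
\]
Integrate over $|x|>2r$. The points $|y|\le r$ contribute at most $C(\Lambda^2+r^2)(\Lambda r)^{-3}\le C/r$. The others contribute at most $C\Lambda^2\int_{|y|>r}|y|^2d\mu$. \qed

\subsection{Proof of Th.~\ref{th:unif}}

Let $r=n^{1/(2d+6)}$ and $a=\eta/(2d+6)$, so that $1/r\le n^{-a}$. By~\eqref{eq:KSD}, $r^{d+3}\bE S(\mu_\infty^n)\le B/\sqrt n$. By Prop.~\ref{prop:mom} with $\varepsilon=a$,
\[
\bE\int_{|x|>r}|x|^2d\mu_\infty^n\le Cr^{-2\eta}n^a=Cn^{-a}.
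\]
Taking expectations in Prop.~\ref{prop:W2} proves the inequality.

It remains to choose $\Lambda$ for large $n$. By~\eqref{eq:gauss}, $\psi(\Lambda)\ge ce^{-\Lambda^2/(4s_0)}$, so $\Lambda^2=s_0\log n$ gives the rate $1/\log n$. For an IMQ kernel, keeping $s\in[\Lambda,\Lambda+1]$ in its Gaussian mixture representation gives $\psi(\Lambda)\ge ce^{-C\Lambda}$. We then take $\Lambda$ to be a small multiple of $\log n$. For a Mat\'ern kernel, $\psi(\Lambda)\ge c\Lambda^{-C}$, and we take $\Lambda$ to be a small power of $n$. \qed

\section{Proof of Prop.~\ref{prop:collapse}}

Here $\alpha=L=1$, $B=2d$ and $D=0$. By~\eqref{eq:KL} and Talagrand's inequality, $W_2^2(P^n,\Pi^n)\le4d/\lambda$. The function $\sqrt{\mathsf V}$ is $(nd)^{-1/2}$-Lipschitz, and $\int\mathsf V\,d\Pi^n=1-1/n$. Minkowski's inequality under an optimal coupling gives the first bound.

Let $\mathsf m=\bE|X_\infty^1|^2$, so that $\mathsf m\ge d\,\bE\mathsf V(X_\infty)$. Applying~\eqref{eq:stat} to $\frac1{2n}\sum_i|x_i|^2$ and symmetrizing in $i,j$ gives
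\[
\Big(\lambda+\frac1n\Big)\mathsf m=\lambda d+\frac1{n^2}\sum_{i\ne j}\int e^{-|x_i-x_j|^2/2}\Big(\frac12|x_i-x_j|^2-x_i\cdot x_j\Big)dP^n .
\]
Since $-x_i\cdot x_j\le\frac14|x_i-x_j|^2$, each integrand is at most $\sup_{t\ge0}\frac34te^{-t/2}<1$. This gives the second bound.

The first bound shows that $n\lambda_n\to\infty$ is sufficient. Letting $d\to\infty$ in the second gives $\sup_d|\bE\mathsf V(X_\infty)-1|\ge1/(1+n\lambda_n)$, so it is also necessary. \qed

\end{document}
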